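# Timely Cloud Computing with Preemption: Hardness and Approximation for Any Number of Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum average *age-of-information* (AoI) of a preemptive cloud is studied. A scheduler uploads fresh measurements of one source, at will and at no cost, to $n$ parallel servers. Service times are independent, each server has its own known distribution, completions are observed immediately, and preempted work is lost. The optimization is over all causal policies. For arbitrary distributions with a positive minimum AoI, it is shown that a factor $1+\epsilon$ of the minimum is achieved by repeating a frame of $\mathrm{poly}(1/\epsilon)$ decision slots, regardless of $n$. For distributions given as finite lists of rational values and probabilities, such a policy is computed in time $f(\epsilon)$ times a fixed polynomial in the input length, where $f$ is doubly exponential. For fixed $n$, the running time is also polynomial in $1/\epsilon$. Unless P = NP, these are the strongest types of guarantee possible: computing the minimum AoI exactly is NP-hard for a *single* server, and approximating it to inverse-polynomial accuracy is NP-hard for many heterogeneous servers. It is also shown that threshold waiting, which is optimal under a fixed cutoff time, can be strictly suboptimal when cutoffs depend on the AoI.

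## I. Introduction

We study how fresh a monitor can be kept when every measurement must first be processed in the cloud. Processing times are random, so a scheduler may want to abandon a slow computation, delay the next one, or run several at once. Its performance is measured by the *age-of-information* (AoI), the age of the newest measurement whose result has reached the monitor. We ask whether the best scheduler can be found efficiently.

For one server without preemption, Sun et al. [1] showed that it is optimal to wait until the AoI reaches a threshold. Arafa, Yates and Poor [2] added preemption and formulated the problem over all waiting and cutoff policies. They solved it when all uploads share one cutoff, in which case waiting again follows a threshold. Champati et al. [3] proved that a fixed cutoff minimizes *peak* AoI, in line with the restart theorem of Luby, Sinclair and Zuckerman [4], and recorded the average AoI problem as open. Banerjee and Ulukus [5] studied a slotted version and obtained threshold structures under additional assumptions. The most general treatment is that of Li, İnce and Uysal [6], [7]. They derive single-server optimality equations with action costs, solve them for exponential service, and use numerical policy iteration otherwise.

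Less is known for parallel servers. Reference [8] gives optimal policies for exponential service and near-optimal ones for new-better-than-used service, under exogenous arrivals. Reference [9] analyzes particular generate-at-will policies for two exponential servers. Parallel restarts for a single computation are studied in [10]. NP-hardness is known for AoI problems in which many links compete for a channel [11]. To our knowledge, no hardness result was known for one source and one server, and no approximation scheme was known for parallel preemptive servers.

In this paper we determine the approximability of the problem of [2] and of its extension to $n$ heterogeneous servers. For finitely supported service times, the results are as follows.

| Task | Fixed $n$ | $n$ part of the input |
|---|---|---|
| Exact minimum AoI | NP-hard for $n=1$ | NP-hard |
| Factor $1+\epsilon$ in time $\mathrm{poly}(\text{input},1/\epsilon)$ | possible | impossible unless P = NP |
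| Factor $1+\epsilon$ in time $f(\epsilon)\,\mathrm{poly}(\text{input})$ | possible | possible |

The algorithms rest on a structural result that needs no moment, density or hazard rate assumptions. Each server can handle all of its very short uploads with one fixed cutoff, and all other decisions can be placed on a grid whose size depends only on $\epsilon$. The single-server hardness comes from the interaction of preemption and waiting. A waiting period can be filled with short uploads that have a small chance of finishing, and filling it optimally is a knapsack problem.

## II. System Model and Problem Formulation

The system consists of a sensor, a scheduler, $n$ servers and a monitor. Each server holds at most one job. At any time, the scheduler may acquire a measurement and upload it to any set of servers. An upload preempts the job in service, whose work is lost. The scheduler may also drop a job or leave a server idle.

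An upload to server $j$ has a service time distributed as $X_j\in(0,\infty)$. All service times are independent, including those of the same measurement on different servers. A completed job is delivered to the monitor, and observed by the scheduler, immediately. If a completion and an action coincide, the completion occurs first.

Let $u(t)$ be the largest time stamp delivered by time $t$, with $u(0)=0$. The AoI is $a(t)=t-u(t)$. A policy $\pi$ may use the entire past and private randomness, and makes finitely many uploads in any bounded interval. The problem is
$$
\lambda^*\triangleq\inf_\pi\lambda(\pi),\qquad \lambda(\pi)\triangleq\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t a(s)\,ds. \tag{1}
$$
For $n=1$, this is the problem of [2] in time-average form, with idling also allowed after a preemption.

In computational statements, each $X_j$ is given as a finite list of rational values and probabilities written in binary, and $I$ denotes the input length. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

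Let $D(s)$ be the time from $s$ until the first delivery of a measurement acquired at or after $s$. Measuring the area of $\{(s,s'):u(s')<s\le s'\le t\}$ in two ways gives
$$
\int_0^t a(s)\,ds=\int_0^t\min\{D(s),\,t-s\}\,ds. \tag{2}
$$

## III. Frame Policies

In this section the distributions are arbitrary. We first identify the time scale of the problem. Define
$$
H_j(x)\triangleq-\ln\mathbb P(X_j>x),\qquad \rho_j(x)\triangleq\sup_{0<\gamma\le x}\frac{H_j(\gamma)}{\gamma},\qquad \rho(x)\triangleq\sum_{j=1}^n\rho_j(x).
$$
The following estimate is in the spirit of the restart bounds of [4], [10].

**Lemma 1.** *For every $x>0$,*
$$
\int_0^x e^{-y\rho(x)}\,dy\le\lambda^*\le 2x+\frac1{\rho(x)}. \tag{3}
$$
*Moreover, suppose that from time $t_0$ on, server $j$ receives uploads periodically with period $\theta_j\le x$, and let $r=\sum_jH_j(\theta_j)/\theta_j$. Then, given any history up to $t_0$,*
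$$
\mathbb P(a(t)>y)\le e^{-r(y-2x)},\qquad 2x<y\le t-t_0. \tag{4}
$$

**Proof:** The window $[t-y,t]$ contains at least $(y-2x)/\theta_j$ whole periods of server $j$. If $a(t)>y$, all of these uploads failed. This gives (4), and optimizing the periods gives the upper bound in (3).

For the lower bound, condition on all randomness except the service times of uploads made at or after $s$. Until one of these uploads completes, the policy follows a fixed schedule. Within $[s,s+y]$, the durations of these uploads on each server sum to at most $y$. Hence $\mathbb P(D(s)>y)\ge e^{-y\rho(x)}$ for $y\le x$. Now use (2). ∎

Assume that $\lambda^*>0$, which always holds for finite supports. By (3), $x\rho(x)<1$ for small $x$. This function is nondecreasing and tends to infinity, so we may choose the unit of time such that
$$
\rho(1)\le1,\qquad \rho(4)>\tfrac14. \tag{5}
$$
Then $\frac12\le\lambda^*\le12$.

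Let $1/\epsilon\ge12$ be an integer, and set
$$
W=\epsilon^{-2},\quad L=4\epsilon^4,\quad \beta=\epsilon^5,\quad \ell=\tfrac12\epsilon^6,\quad \delta=\tfrac14\epsilon^7,\quad K=W/\delta.
$$
For each server, fix a cutoff $\gamma_j\le\ell$ with $H_j(\gamma_j)/\gamma_j\ge\rho_j(\ell)/(1+\epsilon/2)$. Let $r_j\triangleq\lfloor(1+\epsilon)\beta/\gamma_j\rfloor H_j(\gamma_j)$. Since $\ell=\epsilon\beta/2$,
$$
\beta\rho_j(\ell)\le r_j\le2\beta\rho_j(\ell). \tag{6}
$$

We now define a *slotted system*. It starts empty with age $0$. Actions and deliveries occur only at multiples of $\delta$, called boundaries. At a boundary, each server either keeps its current task or starts one of two kinds of task:

- A *job* has service time $X\sim X_j$. It is delivered at the first boundary by which it has been held for $X/(1+\epsilon)$.
- A *burst* is delivered with probability $1-e^{-r_j}$ once it has been held for $\beta$. Otherwise it is never delivered.

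A task is stamped with its starting time. For a boundary $t\le W$, let $V_\delta(t)$ be the minimum of $\mathbb E\int_0^ta(s)\,ds$ in this system.

A policy cannot simply be rounded to the grid. Its cutoffs may be much shorter than a slot, and its servers may react to one another arbitrarily often, so that rounding delays accumulate. The next lemma overcomes this by treating completions in two ways. A job that runs for longer than $L$ recovers its delay through the speedup $1+\epsilon$. A job that completes sooner makes the monitor so fresh that the whole system can be restarted. The proof is in Appendix A.

**Lemma 2.** $V_\delta(W)\le W\lambda^*+O(\epsilon W)$.

Let $u_k\delta$ be the largest stamp delivered by time $k\delta$ in the slotted system. A *history* is a nondecreasing integer sequence $\nu=(u_0,\dots,u_k)$ with $0\le u_i\le i$ and $k<K$. There are at most $4^K$ histories. A *script* maps each history to one of the three actions of a server.

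**Lemma 3.** *Some assignment of scripts to servers achieves $V_\delta(W)$. Neither randomization nor observing the service times of delivered jobs lowers $V_\delta$.*

**Proof:** A task stamped at or before $u_k\delta$ cannot affect the future age. A task with a later stamp has not been delivered. Hence $k$, $u_k$, and the kinds and stamps of the tasks of the latter type form the state of a finite Markov decision process. The additional information does not affect its transition law. Backward induction gives a deterministic optimal policy. The next state is determined by the current state, the action and $u_{k+1}$, so the actions of this policy are functions of the history. ∎

The actual servers can run the slotted system with time stretched by $1+\epsilon$. A burst then consists of $\lfloor(1+\epsilon)\beta/\gamma_j\rfloor$ uploads spaced $\gamma_j$ apart. A *frame policy* alternates between two phases:

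1. A *frame* of length $(1+\epsilon)W$, in which a fixed assignment of scripts is run afresh.
2. A *recovery* of length $1/\epsilon$, in which uploads are periodic, with $\theta_j\le4$ and $\sum_jH_j(\theta_j)/\theta_j\ge\frac14$.

Such periods exist by (5). The next lemma is proved in Appendix B.

**Lemma 4.** *If the scripts have slotted cost $J=O(W)$, then the frame policy satisfies $\lambda(\pi)\le J/W+O(\epsilon)$.*

Combining Lemmas 2–4 with $\frac12\le\lambda^*\le12$ gives the structural result.

**Theorem 1.** *For any $n$ and any service time distributions with $\lambda^*>0$, some frame policy with $K=4\epsilon^{-9}$ slots per frame satisfies $\lambda(\pi)\le(1+O(\epsilon))\lambda^*$. The constant is independent of $n$ and of the distributions.*

## IV. Computing a Near-Optimal Frame Policy

The number of scripts depends only on $\epsilon$, but the number of assignments is exponential in $n$. We avoid enumerating them by showing that the servers interact only through a sum of vectors of bounded dimension.

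**Theorem 2.** *Given finitely supported service times and $\epsilon\in(0,1)$, a deterministic algorithm computes a policy with $\lambda(\pi)\le(1+\epsilon)\lambda^*$, and a number within a factor $1+\epsilon$ of $\lambda^*$, in time*
$$
\min\left\{2^{2^{\mathrm{poly}(1/\epsilon)}},\ (2/\epsilon)^{O(n)}\right\}\cdot I^{O(1)}.
$$

**Proof:** It suffices to obtain error $O(\epsilon)$ under (5). Each positive $\rho_j(x)$ is attained at a support point. Since $x\rho(x)$ at least doubles when $x$ doubles, a unit satisfying (5) is found by evaluating it to constant relative accuracy at the powers of two spanning the supports. The cutoffs, periods and $r_j$ likewise require only polynomially many bits of precision.

By Lemmas 2 and 4, it remains to find scripts of cost $J\le V_\delta(W)+O(\epsilon W)$ and to evaluate $J$ within $O(\epsilon W)$. The same lemmas then give $J/W=\lambda^*+O(\epsilon)$.

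Fix a script for server $j$, a history $\nu=(u_0,\dots,u_k)$, and an integer $i$ with $u_k<i\le k$. The script and the history determine the last task started on the server by time $k\delta$. If its stamp is at least $i\delta$, let $e^{-v_j(\nu,i)}$ be its probability of remaining undelivered at $(k+1)\delta$, given that it is undelivered at $k\delta$. We take $v_j(\nu,i)=\infty$ if the conditioning event is impossible. If there is no task with such a stamp, let $v_j(\nu,i)=0$. By independence,
$$
\mathbb P(u_{k+1}<i\mid\nu)=\exp\Big(-\sum_{j=1}^nv_j(\nu,i)\Big). \tag{7}
$$
The cost therefore depends only on the vector $\sum_jv_j$, whose dimension is at most $P\triangleq K4^K$.

Let $\eta=\epsilon/(K^2W)$. Suppose that every probability in (7) changes by $O(\eta)$. Then each transition changes by $O(K\eta)$ in total variation, and the whole trajectory by $O(K^2\eta)$. The area under the age curve is at most $W^2$, so the cost changes by $O(\epsilon W)$.

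For the second time bound, use backward induction with probabilities rounded to this accuracy. There are at most $(K+1)^2(2K+1)^n$ states and $3^n$ actions.

For the first bound, clip every entry of every $v_j$ to $[\eta/n,1/\eta]$ and round it to relative accuracy $\eta$. Clipping changes (7) by at most $\eta$. Rounding changes it by $O(\eta)$, because $xe^{-x}\le1$.

We now use the list-trimming technique of knapsack approximation schemes [12], arranged in a tree as in [13]. Assume $n\ge2$, and place the servers at the leaves of a binary tree of height $d=\lceil\log_2n\rceil$. At a leaf, list all of the at most $3^{4^K}$ scripts. At an internal node, combine every assignment in one child's list with every assignment in the other's. Divide each coordinate axis into geometric intervals of ratio $1+\eta/d$, and keep one assignment for each cell occupied by a vector sum.

By induction, every assignment to the servers below a node of height $i$ has a listed representative whose sum is within a factor $(1+\eta/d)^i$ in each coordinate. At the root this factor is at most $e^\eta$, which changes (7) by $O(\eta)$. Evaluating all assignments at the root and taking the best gives the required scripts.

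The number of cells is at most $\big(O(\eta^{-2}\ln^2(2n))\big)^P$. Since $(\ln 2n)^{4P}\le2n\,(4P)!$, its square is at most $n(P/\eta)^{O(P)}$. The total time is therefore $2^{2^{O(K)}}I^{O(1)}$. ∎

## V. Hardness of Optimal Preemption

We now show that neither part of Theorem 2 can be upgraded to a stronger type of guarantee. Below, $c_0$ is a sufficiently large absolute integer.

### A. A Single Server

Given positive integers $w_1<\dots<w_m$, let $\mathcal S$ be the set of their nonnegative integer combinations, and let
$$
\kappa(C)\triangleq\max\{k\in\mathcal S:k\le C\}.
$$
Deciding whether $\kappa(C)=C$, for a given positive integer $C$, is the unbounded subset sum problem. It is NP-complete [14].

It is convenient to allow $C$ to be random. Choose an integer $N\ge w_m$ with $C\in\{1,\dots,N\}$, and set
$$
\omega=\frac1{c_0N^2},\qquad q=\omega^4,\qquad p=1-(1-\omega)^2-qw_m\in[\omega,2\omega].
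$$
The service time $X$ takes three types of values:

- the *short* values $\omega w_i$, with $\mathbb P(X\le\omega w_i)=qw_i$;
- a *medium* value $1-\omega C$, with total probability $p$;
- the value $T=1+1/(1-\omega)$, with probability $(1-\omega)^2$.

Let $\mu=\mathbb E[X]=2+O(\omega)$ and $g=\mu+\frac12$. The distribution is chosen so that the waiting threshold of [1] equals $1$. After a medium delivery, that policy idles for $\omega C$. A preemptive scheduler can fill this interval with short uploads, but overrunning it costs more than they gain. The next lemma, proved in Appendix C, shows that no causal policy does appreciably better.

**Lemma 5.** *For this distribution,*
$$
\lambda^*=\mu+1-\frac{pqg}{\mu}\Big(\mathbb E[\kappa(C)]+O(N^2\omega)\Big). \tag{8}
$$

For deterministic $C$ and large $c_0$, it follows that $\kappa(C)=C$ if and only if $\lambda^*\le\mu+1-\frac{pqg}{\mu}(C-\frac12)$. All of these numbers have polynomial bit length. We have proved the following.

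**Theorem 3.** *For one server with finitely supported service times, it is NP-hard to decide whether $\lambda^*$ is at most a given rational number.*

For deterministic $C$, the policy constructed in Appendix C waits only after deliveries, and its waiting times and cutoffs are functions of the current AoI. Hence the theorem also holds within the stationary deterministic class of [2].

The same construction shows that the threshold theorem of [2] does not extend to variable cutoffs. Say that a policy has *threshold waiting* if, for some fixed $z$, the first upload after each delivery occurs as soon as the AoI is at least $z$. Its cutoffs may depend on the entire past but, as in [2], are no smaller than the least service time. The following is proved in Appendix D.

**Corollary 1.** *There is a four-point service time distribution for which the infimum of $\lambda(\pi)$ over policies with threshold waiting is strictly larger than $\lambda^*$.*

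### B. Many Servers

The gap in Theorem 3 can be exponentially small in $I$, as Theorem 2 leads one to expect. With many servers, an inverse-polynomial gap is possible.

Consider one *main* server with constant service time $18$, and $N$ *helpers* with service times $36-R_j$, where $R_j\in[0,6]$. For a set $S$ of helpers, define
$$
\Gamma(S)\triangleq\max_{s_j\in[0,6]}\ \mathbb E\Big[\operatorname{area}\bigcup_{j\in S}(0,s_j]\times(0,R_j-s_j]\Big]. \tag{9}
$$
This is the area saved when each helper $j\in S$ starts $s_j$ time units after the main server. It is monotone in $S$. It is at most $18$, since all rectangles lie in one right triangle with legs $6$.

A helper's job is too long for it to serve in two consecutive periods of the main server, so the scheduler has to divide the helpers into two shifts. The next lemma, proved in Appendix E, makes this exact.

**Lemma 6.** *For this system, $\lambda^*=27-\Gamma^*/36$, where $\Gamma^*\triangleq\max_S\{\Gamma(S)+\Gamma(S^c)\}$.*

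**Theorem 4.** *There is an absolute constant $b$ such that, for heterogeneous servers with finitely supported service times and $n$ part of the input, approximating $\lambda^*$ within a factor $1+I^{-b}$ is NP-hard.*

**Proof:** Given $m$ triples, it is NP-complete to decide whether some set meets each of them in exactly one element [15]. Add one common new element to all triples, obtaining sets $A_1,\dots,A_m$. Then double the ground set with elements that belong to no set, and call it $\{1,\dots,N\}$. The answer is yes if and only if some $\chi\in\{\pm1\}^N$ satisfies
$$
\sum_{j=1}^N\chi_j=0,\qquad \sum_{j\in A_k}\chi_j=0\quad\text{for all }k. \tag{10}
$$
Indeed, the elements sharing the sign of the new element form the required set, and the unused elements balance the total.

Let $G_j(r)=1$ on $[0,5)$ and $G_j(r)=0$ for $r\ge6$. Divide $[5,6)$ into $2m$ equal half-open intervals, and on the $i$th one let
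$$
G_j(r)=\frac{4m+2-2i+(-1)^{i+1}\mathbb 1\{j\in A_{\lceil i/2\rceil}\}}{4m+2}.
$$
Each $G_j$ is nonincreasing, takes values in $[0,1]$, and has integral $11/2$. Define $R_j$ by $\mathbb P(R_j>r)=qG_j(r)$ for $r\ge0$, where now $q=1/(c_0N^3m^3)$.

The $j$th rectangle in (9) has expected area $qf_j(s_j)$, where $f_j(s)=s\int_s^6G_j$. We have $f_j(s)=s(\frac{11}2-s)$ on $[0,5]$ and $f_j(s)\le5$ on $[5,6]$. Hence
$$
f_j(s)\le\tfrac{121}{16}-\tfrac15\big(s-\tfrac{11}4\big)^2,
$$
with equality at $s=\frac{11}4$. The expected intersection of two rectangles is
$$
q^2\min\{s_i,s_j\}\int_0^\infty G_i(s_i+v)\,G_j(s_j+v)\,dv.
$$
This is $O(q^2)$-Lipschitz in $(s_i,s_j)$, because the $G_j$ are bounded and monotone. Triple intersections have expected area $O(q^3)$.

By the Bonferroni inequalities, the first two inclusion–exclusion terms give the expected area in (9) within $O(N^3q^3)$. Moving each $s_j$ by $d_j$ from $\frac{11}4$ raises their total by at most $\sum_j\big(O(Nq^2)|d_j|-qd_j^2/5\big)=O(N^3q^3)$. With inner products in $L^2[\frac{11}4,6]$, we obtain
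$$
\Gamma(S)=\tfrac{121}{16}q|S|-\tfrac{11}4q^2\sum_{i<j,\ i,j\in S}\langle G_i,G_j\rangle+O(N^3q^3).
$$
Encode $S$ by signs $\chi$, so that $(1+\chi_i\chi_j)/2$ indicates that $i$ and $j$ are in the same shift. Then
$$
\Gamma^*=\Gamma_0-\tfrac{11}{16}q^2\min_\chi\Big\|\sum_j\chi_jG_j\Big\|^2+O(N^3q^3),
$$
where $\Gamma_0=\frac{121}{16}qN-\frac{11}{16}q^2\big(\|\sum_jG_j\|^2-2\sum_j\|G_j\|^2\big)$ is an explicit rational number.

The squared norm is zero if (10) holds. It is at least $9/4$ if the first condition of (10) fails, and at least $1/(m(4m+2)^2)$ if only the second fails. For large $c_0$, Lemma 6 therefore separates yes and no instances by $\Omega(q^2/m^3)$. Since $\lambda^*\le27$, this is an inverse-polynomial relative gap. ∎

## VI. Conclusion

Age minimization with preemption and waiting has been studied over all causal policies and for any number of servers with independent service times. For finitely supported distributions, the problem is NP-hard with one server. It has a fully polynomial approximation scheme for a fixed number of servers, and an efficient polynomial-time approximation scheme in general. The latter cannot be made fully polynomial unless P = NP. The dependence of our algorithms on $\epsilon$ is too large for practical use. Improving it, deciding whether identical servers admit a fully polynomial scheme, and including upload costs remain open.

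## Appendix

### A. Proof of Lemma 2

For $t\le W$, let $V(t)$ be the infimum of $\mathbb E\int_0^ta(s)\,ds$ in the original system. It is nondecreasing and $W$-Lipschitz.

After any stopping time $\sigma$, the conditional expected area over the next $t$ time units is at least $V(t)$. To see this, replace $u(\cdot)$ by $\max\{u(\cdot),\sigma\}$. This only lowers the age, and jobs uploaded before $\sigma$ then act only as private randomness. In particular, $V(W)\le W\lambda^*$. It suffices to show that $\Delta(t)\triangleq V_\delta(t)-V(t)$ satisfies $\Delta(W)\le O(\epsilon W)$.

Fix a boundary $t\le W$ and a policy $\pi$ of cost at most $V(t)+\beta$ on $[0,t]$. Let $\pi$ drop all jobs at time $t$ and stop.

*Step 1: A virtual run.* Give each upload to server $j$ two independent variables: $X'\sim X_j$, and $X^\circ$ distributed as $X_j$ given $X_j>L$. The latter is well defined by (5). The variable
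$$
X=\begin{cases}X',&X'\le L,\\ X^\circ,&X'>L\end{cases} \tag{11}
$$
has the law of $X_j$. The *virtual run* is the run of $\pi$ with service times $X^\circ$. Let $a^\circ$ be its age.

For a virtual job, let $x(s)$ be the service it has received by time $s$. Let $\sigma$ be the first time at which some job has $\min\{x(s),L\}\ge X'$, with $\sigma=\infty$ if there is none. The run of $\pi$ with service times (11) agrees with the virtual run before $\sigma$, which is its first completion with service time at most $L$. Therefore
$$
V(t)+\beta\ge\mathbb E[\Psi(\sigma)],\qquad \Psi(s)\triangleq\int_0^{\min\{s,t\}}a^\circ(y)\,dy+V\big((t-s)^+\big). \tag{12}
$$
Given the virtual run, the probability that $\sigma>s$ is $e^{-Y(s)}$, where $Y(s)$ is the sum of $H_j(\min\{x(s),L\})$ over all jobs. By (5), $Y(s)\le s\rho(L)\le s$.

*Step 2: Following the virtual run.* The slotted scheduler releases tasks to each server $j$ as follows.

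- When a virtual job has received service $\ell$, a *copy* is released. This is a slotted job with service time (11). If the virtual job occupies $[s,e]$ and the copy starts at $s'$, the copy reserves the server until the first boundary at or after $\max\{e,\,s'+(e-s)/(1+\epsilon)\}$.
- When a virtual job ends after service $x<\ell$, the server gains *credit* $\beta H_j(x)/r_j$, taken as $0$ if $r_j=0$. By (6), this is at most $x$. When the credit reaches $\beta$, it is reduced by $\beta$ and a burst is released. The burst reserves the server for $\beta$.

Tasks start in order, each at the first boundary at which it has been released and the previous reservation has ended. A task whose reservation has ended is ignored.

We claim that if a virtual job ends at $e$ and leaves credit $k<\beta$, then the reservations caused by it and its predecessors end by
$$
e+\beta+\ell+\delta-k. \tag{13}
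$$
This holds initially with $e=k=0$. Assume that it holds, and let the next virtual job occupy $[s,e']$, where $s\ge e$.

If this job releases a copy, the copy starts at $s'\le s+\beta+\ell+\delta-k$. Since $\epsilon\ell/(1+\epsilon)\ge\delta$, its reservation ends by $\max\{e'+\delta,\,s'+e'-s\}$. This preserves (13).

Otherwise, the credit rises to some $k'\le k+e'-s$, with $k'<\beta+\ell$. The earlier reservations end by $e'+\beta+\ell+\delta-k'$, and this time exceeds $e'+\delta$. A burst, if released, therefore starts by this time. It adds $\beta$ to the bound and removes $\beta$ from the credit. This proves the claim.

Since $\ell+\delta\le\beta$, every copy starts within $2\beta$ of the start of its virtual job, and every burst ends within $2\beta$ of its release.

This construction is causal. When a copy starts, its virtual job has received service at most $2\beta\le L$, so nothing about its service time has been used. Suppose that a virtual job has received service $x>L$ by some boundary. By that boundary, its copy has completed or has performed work at least $(1+\epsilon)(x-2\beta)\ge x$, because $\epsilon L=4\beta$. If the copy completed with service time at most $L$, the scheduler draws $X^\circ$ privately. Otherwise, the copy reveals whether $X^\circ\le x$, and its value if so. By induction, at every boundary the scheduler knows the virtual run up to that time. Lemma 3 permits the use of this information.

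Each virtual delivery is matched, by the next boundary, by a slotted delivery with a later stamp. Thus the slotted age at time $s\ge\delta$ is at most $a^\circ(s-\delta)+\delta$.

*Step 3: Restarting.* Let $\tilde\sigma$ be the first time $s$ at which either a burst that will succeed is released, or a virtual job has $x(s)\ge\ell$ and $\min\{x(s),L\}\ge X'$. Given the virtual run, the probability that $\tilde\sigma>s$ is $e^{-\tilde Y(s)}$. Here $\tilde Y$ is obtained from $Y$ by omitting, on each server, the contribution of the unused credit and of a current job with $x(s)<\ell$. By (5) and (6),
$$
0\le Y(s)-\tilde Y(s)\le\sum_j\big(r_j+\ell\rho_j(\ell)\big)\le3\beta.
$$
Given the virtual run, $\Psi$ is a fixed function that is $W$-Lipschitz on $[0,t]$ and constant afterward. Hence
$$
\mathbb E[\Psi(\tilde\sigma)]\le\mathbb E[\Psi(\sigma)]+3\beta W^2. \tag{14}
$$

The task responsible for $\tilde\sigma$ is delivered by $\tilde\sigma+3\beta$ and has stamp at least $\tilde\sigma-L$. For a burst, this follows directly from Step 2. For the copy of a job started at $s$, we have $\tilde\sigma=s+\max\{\ell,X'\}$. Its reservation is long enough for it to complete, and it is delivered by $s+2\beta+X'+\delta$.

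Let $\tau$ be the first boundary at or after $\tilde\sigma+3\beta$. It follows that $\tau$ is a stopping time for the slotted scheduler, and that the slotted age at $\tau$ is at most $L+4\beta\le2L$. If $\tau<t$, the scheduler abandons the virtual run at $\tau$ and starts an optimal slotted policy for the horizon $t-\tau$. This gives
$$
V_\delta(t)\le\mathbb E\Big[\int_0^{\min\{\tilde\sigma,t\}}a^\circ(y)\,dy+V_\delta\big((t-\tau)^+\big)\Big]+O(LW).
$$
We have $LW=4\epsilon^2$ and $\beta W^2=\epsilon$. Using (12), (14) and the monotonicity of $V$,
$$
\Delta(t)\le O(\epsilon)+\mathbb E\big[\Delta\big((t-\tau)^+\big)\big]. \tag{15}
$$

*Step 4: Summing the errors.* Let $M(t)\ge0$ be the maximum of $\Delta$ over the boundaries in $[0,t]$, with $M(t)=0$ for $t<0$. Since $\tilde Y(\frac12)\le\frac12$, we have $\mathbb P(\tau\le\frac12)\le\frac12$. Applying (15) at every boundary up to $t$ gives
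$$
M(t)\le O(\epsilon)+\tfrac12M(t)+\tfrac12M\big(t-\tfrac12\big).
$$
Thus $M(t)\le M(t-\frac12)+O(\epsilon)$, and $M(W)=O(\epsilon W)$. ∎

### B. Proof of Lemma 4

Let $A_i$ and $A_i'$ be the actual ages at the start and end of the $i$th frame. In its slotted run, let $F$ be the time until a positive stamp is first delivered, capped at $W$, and let $F'$ be the final age. Both $F^2/2$ and $F'^2/2$ are at most the slotted area. Hence both variables have mean at most $\sqrt{2J}=O(1/\epsilon)$. They are independent of $A_i$.

The actual age exceeds the stretched slotted age by at most $A_i$, and only during the first $(1+\epsilon)F$ time units. The expected area of the frame is therefore at most $(1+\epsilon)^2J+O(\mathbb E[A_i]/\epsilon)$, and $\mathbb E[A_i']\le\mathbb E[A_i]+O(1/\epsilon)$.

At time $y$ into the recovery, $a\le\min\{a,y\}+A_i'\mathbb 1\{a>y\}$. By (4),
$$
\mathbb E[a]\le12+\mathbb E[A_i']\min\{1,e^{-(y-8)/4}\}. \tag{16}
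$$
Taking $y=1/\epsilon\ge12$ gives $\mathbb E[A_{i+1}]\le e^{-1}\mathbb E[A_i]+O(1)$, so $\sup_i\mathbb E[A_i]=O(1)$. Integrating (16) then shows that a recovery has expected area $O(1/\epsilon)$. Each cycle thus has expected area at most $(1+\epsilon)^2J+O(1/\epsilon)$ and length at least $W=\epsilon^{-2}$. ∎

### C. Proof of Lemma 5

Let $\lambda_0=\mu+1$, and define
$$
h(a)=\mu a-\tfrac12\big((1-a)^+\big)^2,\qquad \phi(a)=\tfrac12\big((a-1)^+\big)^2.
$$
The concave increasing function $h$ is the relative value function of the non-preemptive policy of [1]; see [7, Cor. 1]. We use only the identities
$$
h(a)+\tfrac12a^2-\lambda_0a=\phi(a)-\tfrac12,\qquad \mathbb E[\phi(X)]=\tfrac12,\qquad h(1)-h(0)=g.
$$

Given its private randomness, a policy is a sequence of *steps*, each a wait or an upload with a cutoff. We may assume that every cutoff is a support point of $X$, since any remaining service cannot produce a completion and is equivalent to a wait. An upload with cutoff $T$ is called *full*. Splitting long waits, we may assume that every step lasts at most $3$.

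For a step with initial age $a$, duration $Z$ and final age $a'$, define the excess cost
$$
\begin{aligned}
\mathcal E&\triangleq\mathbb E\Big[\int_0^Z(a+y-\lambda_0)\,dy+h(a')-h(a)\Big]\\
&=\mathbb E\big[\phi(a+Z)-\phi(a)\big]-\mathbb E\big[h(a+Z)-h(a')\big].
\end{aligned} \tag{17}
$$
For a full upload, $Z=a'=X$, and the identities above give $\mathcal E=\frac12((1-a)^+)^2$.

*Achievability.* After a delivery at age $1-\omega C$, wait for $\omega(C-\kappa(C))$. Then make uploads whose short cutoffs sum to $\omega\kappa(C)$, stopping if one succeeds. If all fail, make a full upload. Initially, and after any other delivery, wait until the age is at least $1$ and make a full upload.

All waits and full uploads of this policy have zero excess cost. An upload with cutoff $\omega w_i$ runs within the ages $[1-\omega N,1]$, so its excess cost is $-qw_i(g+O(N\omega))$. After a medium delivery, each planned upload is reached with probability at least $1-qN$.

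The cycles between starts of full uploads have i.i.d. lengths and total excess costs. Their mean length is $\mu+O(\omega)$, and their mean excess cost is $-pqg\,(\mathbb E[\kappa(C)]+O(N^2\omega))$. The age is bounded, so the terms in $h$ telescope to a bounded quantity. The renewal-reward theorem gives the upper bound in (8).

*Converse.* Define the potential
$$
U(a)\triangleq\max_{k\in\mathcal S}\Big\{q(g+\omega)k-\tfrac14\big(\phi(a+\omega k)-\phi(a)\big)\Big\}+74N\omega^2\,\mathbb 1\{a<\tfrac12\}.
$$
It is nonnegative, and it is nonincreasing because $\phi$ is convex. At $a=0$ the maximum is $O(\omega^3)$, so $U\le O(N\omega^2)\le\omega$. Moreover,
$$
U(T)=0,\qquad U(1-\omega C)=q(g+\omega)\kappa(C).
$$
The first holds because $\phi(T+\omega k)-\phi(T)\ge\omega k$. For the second, $k\le C$ incurs no penalty, while $k=C+i$ with $i\ge1$ gives at most $3q(N+i)-\omega^2i^2/8<0$. Consequently,
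$$
\mathbb E[U(X)]=pq(g+\omega)\,\mathbb E[\kappa(C)]+O(qN^2\omega^2). \tag{18}
$$

Define the *surplus* of a step as $\mathcal E+U(a)-\mathbb E[U(a')]$, with $\mathbb E[U(X)]$ added for a full upload. We show that it is always nonnegative. For a wait, this follows from the monotonicity of $\phi$ and $U$. For a full upload, the surplus is $\frac12((1-a)^+)^2+U(a)$.

Now consider a cutoff $\gamma<T$, and let $d=\phi(a+\gamma)-\phi(a)$. The upload fails with probability at least $\frac12$. By concavity, $h(a+X)-h(X)\le h(a)-h(0)$. By (17), the surplus is at least
$$
\tfrac12d+U(a)-U(a+\gamma)-\mathbb P(X\le\gamma)\big(h(a)-h(0)+\omega\big). \tag{19}
$$

Suppose that $\gamma=\omega w_i$ is short. Since $\mathcal S+w_i\subseteq\mathcal S$, we have $U(a)-U(a+\gamma)\ge q(g+\omega)w_i-d/4$. Also, $h(a)-h(0)\le g+\mu(a-1)^+$. Thus (19) is at least
$$
\tfrac14d-qw_i\mu(a-1)^+, \tag{20}
$$
which is nonnegative because $d\ge\omega w_i(a-1)^+$.

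Suppose that $\gamma\in[1-\omega N,1)$ is medium. Since $h(a)-h(0)\le4a$, the last product in (19) is at most $8\omega a+2\omega^2$. If $a\ge\frac12$, then $d\ge a/20$, and (19) is at least a positive absolute constant. If $a<\frac12$, then $U(a)-U(a+\gamma)\ge74N\omega^2$, while
$$
\tfrac12d-8\omega a-2\omega^2\ge\tfrac14\big((a-\omega N)^+\big)^2-8\omega a-2\omega^2\ge-(8N+66)\omega^2.
$$
So (19) is again nonnegative.

Sum the surpluses of the steps that start before time $t$. These steps end at some $t'\le t+3$, and the expected number of full uploads among them is at most $(t+3)/\mu$. Hence
$$
\mathbb E\int_0^{t'}(a(s)-\lambda_0)\,ds\ge-\frac t\mu\,\mathbb E[U(X)]-\mu\,\mathbb E[a(t')]-O(1). \tag{21}
$$
We have $a(t')^2/2\le\int_0^{t+3}a(s)\,ds$, so $\mathbb E[a(t')]=o(t)$ whenever $\lambda(\pi)<\infty$. Thus $\lambda(\pi)\ge\lambda_0-\mathbb E[U(X)]/\mu$. Together with (18) and $p\ge\omega$, this proves (8). ∎

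### D. Proof of Corollary 1

Take $m=1$, $w_1=N=2$, and $C$ uniform on $\{1,2\}$. The support of $X$ is $\{2\omega,1-2\omega,1-\omega,T\}$, and $\mathbb E[\kappa(C)]=1$. By Lemma 5, $\lambda^*\le\lambda_0-\Omega(\omega^5)$. Consider a policy with threshold $z$.

If $z>1-\omega/2$, then after a delivery at age $1-2\omega$ the policy waits past age $1-\omega$. This wait has surplus at least $U(1-2\omega)-U(1-\omega)=2q(g+\omega)$.

If $z\le1-\omega/2$, then after a delivery at age $1-\omega$ the next upload starts at an age in $[1-\omega,1-\omega/2]$. Its surplus is at least $\omega^2/8\ge2q(g+\omega)$. This follows from (20) for the short cutoff, and from the bounds in Appendix C for the other cutoffs.

In either case, each full upload is followed with probability $p/2$ by a surplus of at least $2q(g+\omega)$. Keeping these surpluses in (21) cancels the first term of (18), up to a bounded end effect. Hence $\lambda(\pi)\ge\lambda_0-O(\omega^6)$, uniformly over all such policies. For large $c_0$, this bound exceeds $\lambda^*$. ∎

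### E. Proof of Lemma 6

*Achievability.* Upload to the main server at the times $18k$. Upload to helper $j$ at the times $18k+s_j$, for even $k$ if $j\in S$ and for odd $k$ otherwise, using the optimal offsets in (9). For $0<x\le18$,
$$
D(18k+x)\le36-x-\max_{j:\,s_j\ge x}(R_j-s_j)^+, \tag{22}
$$
where $j$ ranges over the current shift and an empty maximum is zero. The integral of the maximum over $x$ is the area in (9). By (2), the average age is at most $27-(\Gamma(S)+\Gamma(S^c))/36$.

*Converse.* Fix any policy. Let $t_1<t_2<\cdots$ be the stamps of the jobs that the main server completes, and let $Z_k=t_{k+1}-t_k\ge18$.

Let $S_k$ be the set of helpers whose last upload in $(t_k,t_k+30]$ exists and lies in $(t_k,t_k+6]$. Write its time as $t_k+s_j$, and let $B_k$ be the area of the union in (9) for these jobs. At the stopping time $t_k+30$, the set $S_k$ and the offsets are known. None of these jobs has yet been served for $30$ time units, so their $R_j$ are independent of the history. Therefore
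$$
\mathbb E[B_k\mid\text{history up to }t_k+30]\le\Gamma(S_k). \tag{23}
$$

Let $\bar D=\min\{D,36\}$. Among uploads made after $t_k$, only these jobs can complete before $t_k+36$. So for $0<x\le6$, $\bar D(t_k+x)$ is at least the right side of (22), with $j$ ranging over $S_k$. For $s\in(t_k+6,t_{k+1}]$, we have $\bar D(s)\ge\min\{30,\,t_{k+1}+18-s\}$. Integrating over the first $6$, the middle $Z_k-18$ and the last $12$ time units gives
$$
\int_{t_k}^{t_{k+1}}\big(\bar D(s)-27\big)\,ds\ge(36-B_k)+3(Z_k-18)-36=3(Z_k-18)-B_k. \tag{24}
$$

If $Z_k\le24$, then $(t_{k+1},t_{k+1}+6]\subset(t_k+6,t_k+30]$, so $S_k$ and $S_{k+1}$ are disjoint. If $Z_k>24$, then $\Gamma(S_k)\le18\le3(Z_k-18)$. In both cases,
$$
\Gamma(S_k)+\Gamma(S_{k+1})\le\Gamma^*+3(Z_k-18). \tag{25}
$$

At most $t/18+1$ of the stamps $t_k$ lie in $[0,t]$. On the part of $[0,t]$ that is not between two of them, $\bar D\ge30$ outside a set of length at most $24$. Sum (24) over the complete intervals, bound the expected sum of the $B_k$ with $t_k\le t$ using (23), and apply half of (25) to each consecutive pair. The remaining terms in $Z_k-18$ are nonnegative, so
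$$
\mathbb E\int_0^t\bar D(s)\,ds\ge\Big(27-\frac{\Gamma^*}{36}\Big)t-O(1).
$$
The lemma follows from (2). ∎
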